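\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Lt}{\mathcal{L}_2}
\newcommand{\D}{\mathcal{D}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\w}{w_\alpha}
\newcommand{\wb}{\bar w_\alpha}
\newcommand{\bmat}[1]{\begin{bmatrix}#1\end{bmatrix}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\He}{He}
\DeclareMathOperator{\diag}{diag}

\title{\bf A Short Proof of a Semi-Definite Programming Stability Test\\
for Linear 1-D Partial Differential Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gahlawat and Valmorbida proved that a linear PDE on an interval, with polynomial
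coefficients and homogeneous linear boundary conditions, is exponentially stable
in $\Lt$ whenever a certain semi-definite program is feasible. We give a short,
self-contained proof of their theorem. We assign to each quadratic functional a
density whose integral term at $x$ involves only the points to the left of $x$.
The constraints of the program then become a pointwise energy inequality, with an
explicit flux that vanishes at both endpoints, and one integration gives the decay
estimate. The proof does not use Green's theorem, adjoint operators or a
composition formula for Volterra operators. As in the original theorem, the
estimate concerns solutions that exist; well-posedness is not asserted.
\end{abstract}

\section{INTRODUCTION}

A Lyapunov analysis of a Partial Differential Equation (PDE) leads to integral
inequalities in the state, its derivatives and its boundary values. When the data
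are polynomial, such inequalities can be certified by Sum-of-Squares (SOS)
polynomials, and hence by a Semi-Definite Program (SDP). Two devices are in common
use. One generates non-negative functionals from positive semi-definite
matrices~\cite{PP}, \cite{Peet14}, \cite{GP}. The other adds slack terms whose
integrals vanish on the admissible functions~\cite{VAP}, \cite{MP}.

Gahlawat and Valmorbida~\cite[Theorem~4]{GV} combined these devices into a
stability test for systems of any size and any spatial order on $[0,1]$. Their
proof puts every functional in symmetric form on the square $[0,1]^2$. It passes
through three preliminary theorems, a corollary and five lemmas, which include a
symmetrization identity, a composition formula for Volterra operators and a
quadratic form of Green's theorem. The same authors continue this line of work
in~\cite{GV20}; we know that article only from its abstract and make no comparison
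with its proofs. The partial integral equation method of Peet~\cite{Peet21} avoids
slack terms by a change of state, under an invertibility assumption on the
boundary conditions, and arrives at a different test.

\subsection{Contribution}

We prove~\cite[Theorem~4]{GV} with all of its decision variables and with the same
decay rate. The simplification comes from working with one-sided densities rather
than with their symmetrized integrals. The time derivative of the Lyapunov density
is then given by the product rule. One of the two terms that called for Green's
theorem cancels at each point $x$, and the remaining slack terms add up to the
derivative of a single function of $x$. Neither step changes an order of
integration. The only such change occurs in Lemma~\ref{lem:pos}, which serves both
the Lyapunov functional and its derivative. The argument also yields an energy
inequality on every subinterval $[0,s]$.

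The test and the functions $g,\phi_1,\phi_2$ of Section~\ref{sec:slack} are taken
from~\cite{GV}, and total derivatives are used as slack terms in~\cite{VAP}.
Lemma~\ref{lem:pos} is known: see~\cite[Theorem~1]{GP} and~\cite[Theorem~2 and
Corollary~1]{GV}. Our proof of it combines the expansion in~\cite[Theorem~2]{MP}
with Peet's device of encoding Volterra integrals by indicator
functions~\cite{Peet14}, \cite{Peet21}. Energy densities and fluxes are classical.
What we add is the pointwise reading~\eqref{eq:balance} of the certificate, with
the flux~\eqref{eq:flux}. No result from these references is assumed.

\subsection{Outline}

Section~\ref{sec:problem} describes the PDE and differentiates the Lyapunov
density. Section~\ref{sec:pos} treats positivity and Section~\ref{sec:slack}
constructs the flux. The stability theorem is stated and proved in
Section~\ref{sec:main}.

\subsection{Notation}

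We keep the matrix names of~\cite{GV}. Column vectors are stacked as $(u,b)$. The
symbol $|\cdot|$ is the Euclidean norm or the matrix norm it induces,
$\norm{\cdot}$ is the norm of $\Lt$ on $[0,1]$, and $\He(M)=\frac12(M+M^T)$. For
$w$ in the Sobolev space $\mathcal H^\alpha([0,1];\R^\beta)$, put
\[
\w=(w,\partial_xw,\dots,\partial_x^\alpha w),\qquad v=w_{\alpha-1},\qquad
w_\alpha^b=(v(1),v(0)),\qquad \wb=(\w,w_\alpha^b).
\]
The function $v$ is absolutely continuous. (If $\alpha=0$, then $v$ and
$w_\alpha^b$ are empty.) The selection matrices $E,N,N_\partial,N_0,N_1$ are
defined by
\[
w=E\w,\qquad v=N\w,\qquad v'=N_\partial\w,\qquad v(0)=N_0w_\alpha^b,\qquad
v(1)=N_1w_\alpha^b .
\]

Let $\bar u=(u,b)\in\Lt([0,1];\R^{n}\times\R^m)$, where $m=0$ is allowed. For
square polynomial matrices $M_b(x)$ and $\bar M(x,y)$ of sizes $n+m$ and $n$, the
\emph{one-sided density} is
\begin{equation}\label{eq:density}
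\D_{\bar u}[M_b,\bar M](x)=\bar u(x)^TM_b(x)\bar u(x)
+2\int_0^xu(x)^T\bar M(x,y)u(y)\,dy .
\end{equation}
It is linear in the pair $(M_b,\bar M)$ and depends on $M_b$ only through
$\He(M_b)$. We use it with $\bar u=w$ and with $\bar u=\wb$; in the second case
$u=\w$.

\section{PROBLEM STATEMENT}\label{sec:problem}

Let $A(x)$ be a $\beta\times\beta(\alpha+1)$ polynomial matrix and let
$F\in\R^{\beta\alpha\times2\beta\alpha}$. The system under study is
\begin{equation}\label{eq:pde}
\partial_tw=A(x)\w,\qquad
w(\cdot,t)\in\B=\{w\in\mathcal H^\alpha([0,1];\R^\beta):Fw_\alpha^b=0\}.
\end{equation}
A \emph{solution} is a locally absolutely continuous map $t\mapsto w(\cdot,t)$
from $[0,\infty)$ to $\Lt$ that satisfies~\eqref{eq:pde} for almost every $t$.
Classical solutions are included. The goal is a bound
$\norm{w(\cdot,t)}\le\kappa e^{-\delta t}\norm{w(\cdot,0)}$ for all solutions,
where $\delta>0$ is given.

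Take $\beta\times\beta$ polynomial matrices $T_b(x)=T_b(x)^T$ and $\bar T(x,y)$,
and define the Lyapunov density and functional by
\[
\rho=\tfrac12\D_w[T_b,\bar T],\qquad V=\int_0^1\rho\,dx .
\]
Since $2\int_0^1\int_0^x|w(x)||w(y)|\,dy\,dx=(\int_0^1|w|\,dx)^2\le\norm w^2$,
we have
\begin{equation}\label{eq:upper}
2V\le2\int_0^1|\rho|\,dx\le\theta\norm w^2,\qquad
\theta=\max_{0\le x\le1}|T_b(x)|+\max_{0\le y\le x\le1}|\bar T(x,y)| .
\end{equation}
Thus $w\mapsto\rho$ is a bounded quadratic map from $\Lt$ to $\mathcal L_1$.
Along a solution, $\rho$ is therefore locally absolutely continuous in $t$ with
values in $\mathcal L_1$, and the product rule holds for almost every $t$.

With $A_\delta=A+\delta E$, the matrices in~\cite[Eq.~(8)]{GV} read
\begin{equation}\label{eq:U}
\begin{aligned}
U_b(x)&=-\He\big(\diag(E^TT_b(x)A_\delta(x),\,0_{2\beta\alpha})\big),\\
\bar U(x,y)&=-\tfrac12\big(A_\delta(x)^T\bar T(x,y)E+E^T\bar T(x,y)A_\delta(y)\big).
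\end{aligned}
\end{equation}
For a solution, put $p=\partial_tw+\delta w=A_\delta\w$. Omitting the argument
$t$, the product rule gives
\begin{equation}\label{eq:time}
\begin{aligned}
(\partial_t+2\delta)\rho(x)
&=w(x)^TT_b(x)p(x)+\int_0^x\big(p(x)^T\bar T(x,y)w(y)+w(x)^T\bar T(x,y)p(y)\big)dy\\
&=-\D_{\wb}[U_b,\bar U](x).
\end{aligned}
\end{equation}

\section{DENSITIES WITH NON-NEGATIVE INTEGRAL}\label{sec:pos}

Fix a degree $d$, and let $Z(x,y)$ be the column of monomials in $x,y$ of degree
at most $d$. Given $n$, put $Y=I_n\otimes Z$, which has $q=\frac12n(d+1)(d+2)$
rows. We say that a symmetric polynomial matrix $M(x)$ has \emph{type $(n,m)$} if
\[
M(x)=\bmat{M_b(x)&\bmat{C(x)\\0_{m,2q}}\\[3mm]\bmat{C(x)^T&0_{2q,m}}&Q},\qquad
C(x)=\bmat{M_{12}(x)&M_{13}(x)},\qquad
Q=\bmat{M_{22}&M_{23}\\M_{23}^T&M_{33}},
\]
where $M_b$ has size $n+m$, the blocks of $C$ are $n\times q$, and the blocks of
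$Q$ are constant and $q\times q$. The \emph{kernel} of $M$ is the polynomial matrix
\begin{equation}\label{eq:kernel}
\begin{aligned}
\bar M(x,y)={}&M_{12}(x)Y(x,y)+Y(y,x)^TM_{13}(y)^T+\int_0^yY(z,x)^TM_{33}Y(z,y)\,dz\\
&+\int_y^xY(z,x)^TM_{23}^TY(z,y)\,dz+\int_x^1Y(z,x)^TM_{22}Y(z,y)\,dz .
\end{aligned}
\end{equation}
The pairs $T,\bar T$ and $R,\bar R$ of~\cite{GV} are the cases $(n,m)=(\beta,0)$
and $(n,m)=(\beta(\alpha+1),2\beta\alpha)$.

\begin{lemma}\label{lem:pos}
Let $M$ have type $(n,m)$, let $c\ge0$, and assume $M(x)\succeq\diag(cI_n,0)$ on
$[0,1]$. Then every $\bar u=(u,b)\in\Lt([0,1];\R^n\times\R^m)$ satisfies
\[
\int_0^1\D_{\bar u}[M_b,\bar M]\,dx\ge c\norm u^2 .
\]
\end{lemma}

\begin{proof}
Define $a(z,y)\in\R^{2q}$ to be $(Y(z,y)u(y),0)$ if $y<z$, and $(0,Y(z,y)u(y))$
otherwise. Let $f(z)=\big(\bar u(z),\int_0^1a(z,y)\,dy\big)$. Since $Y$ is
bounded, Fubini's theorem applies and gives
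\[
c\norm u^2\le\int_0^1f^TMf\,dz
=\int_0^1\bar u^TM_b\bar u\,dx+\int_0^1\!\!\int_0^1k(x,y)\,dy\,dx,
\]
where
\[
k(x,y)=u(x)^TC(x)a(x,y)+a(y,x)^TC(y)^Tu(y)+\int_0^1a(z,x)^TQ\,a(z,y)\,dz .
\]
The scalar $k$ is symmetric in $x,y$, so its integral over the square is twice its
integral over $y<x$. For $y<x$, the first two terms of $k$ select $M_{12}(x)$ and
$M_{13}(y)^T$. The third selects $M_{33}$, $M_{23}^T$ or $M_{22}$ according as
$z<y$, $y<z<x$ or $x<z$. These are the five terms of~\eqref{eq:kernel}, so
$k(x,y)=u(x)^T\bar M(x,y)u(y)$ for $y<x$, as required.
\end{proof}

\section{SLACK TERMS AS A FLUX}\label{sec:slack}

The slack variables are arbitrary polynomial matrices: $K_1(x)$, $H_1(x,y)$ and
$H_2(x,y)$ of size $\beta\alpha\times\beta\alpha$, $K_2(x)$ of size
$\beta\alpha\times2\beta\alpha$, $B_1(x)$ of size
$\beta(\alpha+1)\times\beta\alpha$, and $B_2(x)$ of size
$2\beta\alpha\times\beta\alpha$. They enter the test through\footnote{In~\cite{GV},
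the last two terms of $K_{b3}$ are printed without the transposes on $N_0$ and
$N_1$. The dimensions require them.}
\begin{equation}\label{eq:slack}
\begin{aligned}
K_b&=\bmat{N^TK_1'N+N^TK_1N_\partial+N_\partial^TK_1N&N_\partial^TK_2+N^TK_2'\\0&K_{b3}},
\qquad B_b=\bmat{0&B_1F\\0&B_2F},\\
K_{b3}&=N_0^TK_1(0)N_0-N_1^TK_1(1)N_1+N_0^TK_2(0)-N_1^TK_2(1),\\
H_b&=\bmat{-N^T\big(H_1(x,x)+H_2(x,x)\big)N&N^TH_1(x,0)N_0\\N_1^TH_2(1,x)N&0},\\
\bar H&=\tfrac12\big(N^T(\partial_yH_1-\partial_xH_2)N+N^TH_1N_\partial-N_\partial^TH_2N\big).
\end{aligned}
\end{equation}
For $w\in\B$, set
\[
g(x)=v(x)^TK_1(x)v(x)+v(x)^TK_2(x)w_\alpha^b,\qquad
\phi_i(x,y)=v(x)^TH_i(x,y)v(y),\quad i=1,2,
\]
and define the \emph{flux}
\begin{equation}\label{eq:flux}
J(x)=g(x)-(1-x)g(0)-xg(1)+\int_0^x\big(\phi_2(1,y)-\phi_2(x,y)\big)\,dy .
\end{equation}

\begin{lemma}\label{lem:flux}
For $w\in\B$, the flux $J$ is absolutely continuous, $J(0)=J(1)=0$, and
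\[
\D_{\wb}[K_b+H_b+B_b,\bar H]=J'\quad\text{almost everywhere on }[0,1].
\]
\end{lemma}

\begin{proof}
The endpoint values are immediate from~\eqref{eq:flux}. Multiplying
out~\eqref{eq:slack} and using $Fw_\alpha^b=0$, we find
\begin{align*}
\wb^T(K_b+B_b)\wb&=g'(x)+g(0)-g(1),\\
\wb^TH_b\wb&=\phi_1(x,0)-\phi_1(x,x)+\phi_2(1,x)-\phi_2(x,x),\\
2\w(x)^T\bar H(x,y)\w(y)&=\partial_y\phi_1(x,y)-\partial_x\phi_2(x,y).
\end{align*}
Integrate the third line over $y\in[0,x]$ and add the first two. The terms in
$\phi_1$ cancel, which leaves
\[
g'(x)+g(0)-g(1)+\phi_2(1,x)-\phi_2(x,x)-\int_0^x\partial_x\phi_2(x,y)\,dy=J'(x).
\]
These steps are valid because each $\phi_i$ is a finite sum of products
$\xi(x)\eta(y)$ of absolutely continuous functions. In particular, $J$ is
absolutely continuous, and differentiating it needs only the product rule for
$\xi(x)\int_0^x\eta(y)\,dy$.
\end{proof}

\section{MAIN RESULT}\label{sec:main}

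\begin{theorem}[Gahlawat and Valmorbida]\label{thm:main}
Fix $d\in\mathbb N$ and $\epsilon,\delta>0$. Let $T$ have type $(\beta,0)$ and let
$R$ have type $(\beta(\alpha+1),2\beta\alpha)$, with leading blocks $T_b,R_b$ and
kernels $\bar T,\bar R$ given by~\eqref{eq:kernel}. Define $U_b,\bar U$
by~\eqref{eq:U}. Assume that, for some choice of the slack variables
in~\eqref{eq:slack} and all $x,y\in[0,1]$,
\begin{subequations}\label{eq:test}
\begin{align}
T(x)-\diag(\epsilon I_\beta,0)&\succeq0,\label{eq:a}\\
R(x)&\succeq0,\label{eq:b}\\
\He(U_b+K_b+H_b+B_b)(x)-R_b(x)&\succeq0,\label{eq:c}\\
\bar U(x,y)+\bar H(x,y)-\bar R(x,y)&=0.\label{eq:d}
\end{align}
\end{subequations}
Then, with $\theta$ as in~\eqref{eq:upper}, every solution of~\eqref{eq:pde} obeys
\begin{equation}\label{eq:decay}
\norm{w(\cdot,t)}\le\sqrt{\theta/\epsilon}\;e^{-\delta t}\norm{w(\cdot,0)},
\qquad t\ge0 .
\end{equation}
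In particular,~\eqref{eq:decay} holds under the SDP constraints
of~\cite[Theorem~4]{GV}. These consist of~\eqref{eq:d} and the requirement that
each matrix in~\eqref{eq:a}--\eqref{eq:c} have the form $S_0(x)+x(1-x)S_1(x)$ for
SOS matrices $S_0,S_1$.
\end{theorem}

\begin{proof}
Conditions~\eqref{eq:c} and~\eqref{eq:d} give the pointwise inequality
\[
\D_{\wb}[R_b,\bar R]\le\D_{\wb}[U_b,\bar U]+\D_{\wb}[K_b+H_b+B_b,\bar H].
\]
Along a solution,~\eqref{eq:time} and Lemma~\ref{lem:flux} turn this into
\begin{equation}\label{eq:balance}
\boxed{\;\partial_t\rho+2\delta\rho+\D_{\wb}[R_b,\bar R]\le\partial_xJ\;}
\end{equation}
for almost every $t$ and almost every $x$. Integrate over $x\in[0,1]$. The right
side contributes $J(1)-J(0)=0$, and the term in $R$ has non-negative integral
by~\eqref{eq:b} and Lemma~\ref{lem:pos} with $c=0$. Hence
$\dot V+2\delta V\le0$ almost everywhere, and the locally absolutely continuous
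function $e^{2\delta t}V$ is non-increasing. By~\eqref{eq:a}, Lemma~\ref{lem:pos}
with $c=\epsilon$, and~\eqref{eq:upper},
\[
\epsilon\norm{w(\cdot,t)}^2\le2V(t)\le2e^{-2\delta t}V(0)
\le\theta e^{-2\delta t}\norm{w(\cdot,0)}^2 .
\]
This is~\eqref{eq:decay}. The last assertion follows because
$S_0+x(1-x)S_1\succeq0$ on $[0,1]$.
\end{proof}

If the operator $w\mapsto A\w$ with domain $\B$ generates a strongly continuous
semigroup on $\Lt$, then~\eqref{eq:decay} extends by density to all mild
solutions. Because~\eqref{eq:balance} is pointwise, it also controls the energy on
subintervals.

\begin{corollary}
Assume~\eqref{eq:test}, fix $s\in[0,1]$, and let $V_s=\int_0^s\rho\,dx$ along a
solution of~\eqref{eq:pde}. Then $2V_s\ge\epsilon\int_0^s|w|^2dx$ for all $t$, and
$\dot V_s+2\delta V_s\le J(s)$ for almost every $t$.
\end{corollary}

\begin{proof}
Multiplying $\bar u$ by the indicator function of $[0,s]$ multiplies the
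density~\eqref{eq:density} by the same function. Lemma~\ref{lem:pos} therefore
holds with the integral and the norm taken over $[0,s]$. Apply it to $T$ and to
$R$, and integrate~\eqref{eq:balance} over $[0,s]$.
\end{proof}

\subsection{Example}

A certificate for $\partial_tw=\partial_xw$, $w(1,t)=0$, can be written by hand.
Here $\alpha=\beta=1$, $A=\bmat{0&1}$ and $F=\bmat{1&0}$. Take $\epsilon=1$,
$\delta=\frac14$, $T_b=1+x$, $K_1=\frac12(1+x)$ and $B_2=\bmat{1&0}^T$, with all
other blocks of $T$, the matrix $R$ and the other slack variables equal to zero.
The matrices in~\eqref{eq:a} and~\eqref{eq:c} are $\diag(x,0)$ and
$\diag(\frac14(1-x),0,0,\frac12)$. They have the required SOS form, since
$x=x^2+x(1-x)$ and $1-x=(1-x)^2+x(1-x)$. The flux is
$J(x)=\frac12(1+x)w(x)^2-\frac12(1-x)w(0)^2$, and Theorem~\ref{thm:main} gives
$\norm{w(\cdot,t)}\le\sqrt2\,e^{-t/4}\norm{w(\cdot,0)}$. Numerical experiments
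with the SDP are reported in~\cite{GV}.

\section{CONCLUSION}

A feasible point of the SDP in~\cite{GV} supplies an energy density, a dissipation
density with non-negative integral, and a flux that is zero at both ends of the
interval. These satisfy the pointwise inequality~\eqref{eq:balance}, whose
integral gives exponential decay. The proof needs only the product rule, the
fundamental theorem of calculus and Fubini's theorem. It leaves the SDP unchanged
and does not address the converse question of which stable systems admit a
certificate.

\end{document}
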